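# The Optimal Time–Data Tradeoff for Sparse Vector Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how quickly an $s$-sparse vector can be recovered from $m$ Gaussian measurements when $m$ exceeds the $\ell_1$ phase transition $\delta$. We give a smoothing method whose squared error contracts, on average over $k$ iterations, by a factor of order $(s+\delta/k)/m$. We compute this factor to leading order, constant included, and prove a matching lower bound for algorithms based on matrix–vector products. For very sparse signals, accuracy $\varepsilon$ is reached in $o(\log(1/\varepsilon))$ iterations at every fixed ratio $m/\delta>1$.

## 1 Introduction

Let $x^\natural\in\mathbb R^d$ have at most $s$ nonzero entries, where $1\le s<d$. We observe $b=Ax^\natural$, where $A\in\mathbb R^{m\times d}$ has independent standard Gaussian entries. For a standard Gaussian variable $g$, define

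$$\delta:=\min_{\tau\ge0}\left\{s(1+\tau^2)+(d-s)\,\mathbb E(|g|-\tau)_+^2\right\},\tag{1}$$

and let $\tau$ denote the minimizer. This is the usual bound on the statistical dimension of the $\ell_1$ descent cone, and it locates the phase transition of $\ell_1$ minimization [2].

Bruer, Tropp, Cevher, and Becker [1] showed that samples in excess of $\delta$ can be exchanged for time. They add $\frac\mu2\|x\|^2$ to the $\ell_1$ norm, take the largest parameter $\mu(m)$ compatible with exact recovery, and apply the Auslender–Teboulle algorithm to the dual problem.

**Fact 1.1** (Error bound under fixed smoothing [1, Prop. 4.2])**.** *If the smoothed problem satisfies the exact recovery condition, then its primal iterates obey*

$$\|x^\natural-x_k\|\le\frac{2\kappa(A)\left[s(1+\mu(m)\|x^\natural\|_{\ell_\infty})^2+d-s\right]^{1/2}}{\mu(m)\,k},$$

*where $\kappa(A)$ is the condition number of $A$.*

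We replace this bound with an optimal one. Define

$$\Phi(\beta):=\begin{cases}e^{\beta/2},&0<\beta\le1,\\ \beta e^{1/(2\beta)},&\beta\ge1,\end{cases}\qquad\qquad \mathcal R_k:=\frac sm\,\Phi\!\left(\frac{\delta}{sk}\right).$$

Our main results, Propositions 2.1 and 3.1, identify the best worst-case relative error after $k$ iterations. In the range of $k$ that they specify, its square is $[(1+o(1))\mathcal R_k]^k$. Explicitly,

$$\mathcal R_k^{\,k}=\begin{cases}\left(\dfrac{\delta}{km}\right)^ke^{sk^2/(2\delta)},&k\le\delta/s,\\[2mm] \left(\dfrac sm\right)^ke^{\delta/(2s)},&k\ge\delta/s.\end{cases}$$

Convergence is thus superlinear for about $\delta/s\approx2\log(d/s)$ iterations. Afterward it is linear, at a rate that does not involve $\delta$.

Informally, each iteration solves a denoising problem at a lower noise level than the last. A nonzero coordinate costs about $\delta/s$ degrees of freedom in the iteration where it lies just under the detection threshold. It costs almost nothing earlier, and one degree of freedom later. The function $\Phi$ comes from the worst way to spread the coordinates over the iterations.

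### 1.1 Related work

Lai and Yin [3] prove linear convergence for the smoothed problem, and restart schemes give linear rates under sharpness conditions [4, 5]. Oymak, Recht, and Soltanolkotabi [6] show that projected gradient descent has error about $(6.85\,\delta/m)^{k/2}$. They obtain a slower geometric rate down to the transition.

Approximate message passing [7] attains $(\delta/m)^{k/2}$ when $k$ is fixed and the dimension tends to infinity [8]. Finite-sample analyses of message passing appear in [9, 10]. The factor $\mathcal R_k$ is smaller than $\delta/m$ by a ratio of order $\min\{k,\delta/s\}$. Its limit $s/m$ is the familiar rate for least squares on a known support [11].

Celentano, Montanari, and Wu [12] prove lower bounds for a class of first-order methods, with a fixed prior and a fixed number of iterations. Lower bounds against general matrix–vector algorithms are known for regression and linear systems [13, 14]. Ours concerns such algorithms and uses a sparse prior with a growing number of scales.

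We borrow several tools. Gaussian conditioning comes from Bolthausen [15], and our Gram–Schmidt form of it is close to [9, 10]. Ward [16] uses held-out measurements to estimate the error. Proposition B.2 is an argument of Schechtman [17]. Priors with one spike per block are classical in minimax denoising [18].

### 1.2 Roadmap and conventions

Section 2 presents the algorithm and its error bound, and Section 3 presents the lower bound. Appendices A and B collect the deterministic and Gaussian calculations. Appendix C proves the two main results.

Throughout, $\eta\in(0,1)$ is a tolerance and $\gamma:=\eta/100$. The letter $C$ denotes absolute constants, while $c>0$ and $k_0$ depend only on $\eta$. A quantity is *large* if it exceeds a threshold depending only on $\eta$. We write $P_V$ and $P_V^\perp$ for the projectors onto a subspace $V$ and its orthogonal complement.

## 2 Sparse vector recovery with a growing smoothing parameter

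This section describes a method that raises the smoothing parameter in every iteration and moves the center of the smoothing term to compensate.

Split $(A,b)$ into a part $(A_1,b_1)$ with $n:=m-\ell$ rows and a held-out part $(A_2,b_2)$ with $\ell:=\lceil\gamma m\rceil$ rows. With center $x_j$, the primal point associated with the dual point $\mu z$ is

$$\arg\min_x\left\{\|x\|_{\ell_1}+\frac\mu2\|x-x_j\|^2-\langle\mu z,A_1x-b_1\rangle\right\}=\mathrm{Soft}(x_j+A_1^Tz,\,1/\mu),$$

where $\mathrm{Soft}$ denotes soft thresholding. Undoing the shrinkage on the support gives the map $\mathrm{Hard}(u,t)$, which keeps the entries of $u$ with magnitude above $t$. Set

$$\lambda:=\tau+\gamma^{-2},\qquad\sigma(x):=\|b_2-A_2x\|/\sqrt{n\ell}.$$

**Algorithm 2.1.** Start from $x_0=0$. For $j=0,1,\dots$:

1. Set $\sigma_j=\sigma(x_j)$. If $\sigma_j=0$, stop and use $x_j$ for all later iterates.
2. For $i=1,2$, apply Gram–Schmidt to $b_i-A_ix_0,\dots,b_i-A_ix_j$, skipping dependent vectors. Let $W_i$ be the resulting matrix with orthonormal columns.
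3. Set $z_j=W_1W_2^T(b_2-A_2x_j)/\sqrt{n\ell}$ and $u_j=x_j+A_1^Tz_j$.
4. Form the candidates $\mathrm{Soft}(u_j,\tau\sigma_j)$ and $\mathrm{Hard}(u_j,(1+\gamma)\lambda\sigma_j)$. Let $x_{j+1}$ be the one with the smaller value of $\sigma(\cdot)$.

An iteration multiplies once by $A_1^T$, once by $A_1$, and twice by $A_2$. This takes $2md$ multiplications, the same as one gradient step. The remaining work is $O(jm+d)$.

**Proposition 2.1** (Error bound under growing smoothing)**.** *Let $m\ge(1+\eta)\delta$, and fix any $x^\natural$ with at most $s$ nonzero entries. With probability at least $1-e^{-cs}$, the iterates of Algorithm 2.1 satisfy*

$$\|x^\natural-x_k\|\le\left(e^{\eta}\,\mathcal R_k\right)^{k/2}\|x^\natural\|\qquad\text{for all }k_0\le k\le cs.$$

The proof is in Appendix C.1. The algorithm needs no information about the scale of the signal, and the bound does not depend on its dynamic range.

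## 3 The limit of the tradeoff

This section shows that the factor $\mathcal R_k$ cannot be improved.

A *$k$-round algorithm* receives $b$ and accesses $A$ only through adaptively chosen products $Av$ and $A^Tw$. It may begin with some products with $A$. Each round then consists of some products with $A^T$ followed by some products with $A$. Randomization and arbitrary measurable computations in exact arithmetic are allowed. One iteration of the method in [1], of projected gradient descent, or of Algorithm 2.1 is one round.

**Proposition 3.1** (Lower bound for matrix–vector algorithms)**.** *Let $\delta\le m\le d$, let $k_0\le k\le q$, and assume that $qk\log^2d\le cs$. For every $k$-round algorithm that uses at most $q$ products in total, there is a vector $x^\natural$ with $s$ nonzero entries for which the output $\hat x$ satisfies*

$$\|x^\natural-\hat x\|\ge\left(e^{-\eta}\,\mathcal R_k\right)^{k/2}\|x^\natural\|$$

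*with probability at least $0.9$.*

The proof is in Appendix C.2. Together, the two bounds give the iteration count.

**Corollary 3.2** (Optimal number of iterations)**.** *Fix $\alpha>1$ and let $m=\lceil\alpha\delta\rceil$. Suppose that $s/d\to0$, that $\varepsilon\to0$, and that $\log(1/\varepsilon)\log d=o(\sqrt s)$. Allow any fixed number, at least three, of products per round. The least number of rounds that gives relative error $\varepsilon$ with probability $1/2$ for each $s$-sparse signal is*

$$(2+o(1))\,\frac{\log(1/\varepsilon)}{\min\{\log\log(1/\varepsilon),\ \log\log(d/s)\}}.$$

*Proof.* Proposition A.2(c) gives $\log(1/\mathcal R_k)=\log\min\{k,\delta/s\}+O(1)$. By Propositions 2.1 and 3.1, the optimal error for $k_0\le k\le\log(1/\varepsilon)$ is

$$\exp\left(-\tfrac k2\left[\log\min\{k,\delta/s\}+O(1)\right]\right).$$

This error is nonincreasing in $k$. Solve for $k$, using $\delta/s\sim2\log(d/s)$ from Proposition A.1. □

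*Remark 3.3.* Fact 1.1 holds for every $k$ and every matrix that gives exact recovery. Our results concern Gaussian matrices, and Proposition 2.1 stops at $k=cs$, where the error is exponentially small in $s$. The lower bound does not cover algorithms that can afford to read $s$ columns of $A$. We have not optimized $c$ or $k_0$, and we do not treat the low-rank problem in [1].

## A Statistical dimension and rate calculations

This appendix records the properties of $\delta$ and $\Phi$ that we use.

### A.1 The statistical dimension bound

**Proposition A.1** (Thresholds and tails)**.** *For every $a>0$,*

$$\mathbb E(|g|-a)_+^2\le e^{-a^2/2},\qquad(d-s)\,\mathbb E(|g|-\tau-a)_+^2\le s/a^2.$$

*Moreover, $1+\tau^2\le\delta/s\le2+2\log(d/s)$, and $\delta/s\sim2\log(d/s)$ as $s/d\to0$.*

*Proof.* Let $\varphi$ be the Gaussian density. We have $\mathbb E(|g|-a)_+^2=2\int_0^\infty v^2\varphi(v+a)\,dv$. The first bound follows from $\varphi(v+a)\le\varphi(v)e^{-a^2/2}$.

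The optimality condition in (1) is $s\tau=(d-s)\mathbb E(|g|-\tau)_+$. Since $\varphi(v+\tau+a)\le\varphi(v+\tau)e^{-av}e^{-a\tau}$ and $ve^{-av}\le1/a$, the second quantity is at most $s\tau e^{-a\tau}/a\le s/a^2$.

The lower bound on $\delta$ is immediate from (1). For the upper bound, evaluate the objective at $\sqrt{2\log(d/s)}$. Finally, the optimality condition gives $\tau\ge(d/s-1)\mathbb P\{|g|>\tau+1\}$, which forces $\tau^2\ge(2-o(1))\log(d/s)$. □

### A.2 The worst arrangement of scales

**Proposition A.2** (Extremal property of $\Phi$)**.** *Let $\Theta\ge1$ and $\beta:=\Theta/k$. Given real numbers $0\le s_0\le\dots\le s_k=s$, define*

$$p_j:=s_j+\Theta(s_{j+1}-s_j),\qquad0\le j<k.$$

*(a) There are positive weights $y_j\le\min\{1,1/\beta\}$ with $\prod_jy_j^{-1}\le e\,\Phi(\beta)^k$ such that $\sum_jy_jp_j\le ks$ for every such sequence.*

*(b) There is a sequence with $s_0=0$ for which each $p_j\ge\frac{\Theta}{\Theta+1}s$ and the geometric mean of the $p_j$ is at least $\frac\Theta{\Theta+1}s\,\Phi(\beta)$.*

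*(c) The function $\Phi$ is increasing, and $1\le\Phi(t)/\max\{1,t\}\le\sqrt e$. For $a\ge1$ and $a'\ge0$, we have $\Phi(at+a')\le ae^{a'/2}\Phi(t)$.*

*Proof.* Put $t_0:=\min\{1,\beta\}$ and $U(t):=(\beta/t_0)e^{(t_0-t)_+/\beta}$ for $t\in[0,1]$. The function $U$ is nonincreasing and at least $\max\{1,\beta\}$, and $U(0)/U(1)\le e$. Direct integration gives

$$\int_0^1\log U=\log\Phi(\beta),\qquad\frac\beta{U(t)}+\int_t^1\frac1U=1-(t-t_0)_+\le1.\tag{2}$$

For (a), take $y_j:=1/U(j/k)$. Comparing a Riemann sum with the first integral gives the product bound. Next,

$$\sum_jy_jp_j=s_0\sum_jy_j+\sum_j(s_{j+1}-s_j)\Big(\Theta y_j+\sum_{i>j}y_i\Big).$$

Since $\sum_{i\ge j}y_i\le k\int_{j/k}^11/U$, the second relation in (2) bounds the coefficient of $s_0$ and of each increment by $k$.

For (b), let $F(t):=(t/t_0)e^{(t_0-t)/\beta}$ for $t\le t_0$, and let $F(t):=1$ afterward. Then $F$ increases from $0$ to $1$, and $F+\beta F'=U$. With $s_j:=sF(j/k)$,

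$$\frac{\Theta+1}\Theta\,p_j\ge s_{j+1}+\Theta(s_{j+1}-s_j)\ge sk\int_{j/k}^{(j+1)/k}U.$$

Both claims follow from $U\ge1$, Jensen's inequality, and (2).

Part (c) follows from the definition and the bounds $0<(\log\Phi)'(t)\le\min\{1/2,1/t\}$. □

## B Gaussian calculations

This appendix relates products with a Gaussian matrix to denoising. Appendix B.1 serves the upper bound, and Appendix B.2 serves the lower bound.

**Fact B.1** (Standard Gaussian facts [15, 19, 20, 21])**.** *Let $G$ be an $a\times a'$ standard Gaussian matrix.*

1. *If $\Psi$ is 1-Lipschitz, then $\mathbb Ee^{u(\Psi(G)-\mathbb E\Psi(G))}\le e^{u^2/2}$ for all real $u$. Each tail at distance $t$ from the mean has probability at most $e^{-t^2/2}$.*
2. *We have $\mathbb E\|G\|\le\sqrt a+\sqrt{a'}$. By Jensen's inequality, this persists if a fixed set of entries is replaced by zeros.*
3. *If $a\ge a'$, the triangular Gram–Schmidt factor of $G$ has independent entries. They are standard Gaussian above the diagonal, and the $i$th diagonal entry has law $\chi_{a-i+1}$.*
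4. *Suppose that adaptively chosen products reveal $G$ on a subspace $V$ and $G^T$ on a subspace $W$. Given the answers, $P_W^\perp GP_V^\perp$ is a standard Gaussian map from $V^\perp$ to $W^\perp$.*

### B.1 The effective noise in Algorithm 2.1

**Proposition B.2** (Lipschitz functions on a Gaussian subspace)**.** *Let $G$ be a $d\times N$ standard Gaussian matrix, let $g$ be a standard Gaussian vector, and let $\Psi:\mathbb R^d\to\mathbb R$ be 1-Lipschitz. For $t\ge\sqrt N$, with probability at least $1-2e^{-t^2/2}$,*

$$\sup_{\|\theta\|=1}\Psi(G\theta)\le\mathbb E\Psi(g)+Ct.$$

*Proof.* Write two unit vectors as $\theta=v+w$ and $\theta'=v-w$, so that $v\perp w$. Given $Gv$, the difference $\Psi(G\theta)-\Psi(G\theta')$ is an odd, $\|\theta-\theta'\|$-Lipschitz function of the independent standard Gaussian vector $Gw/\|w\|$. The process therefore has subgaussian increments. Dudley's tail inequality [19, Thm. 8.1.6] bounds its oscillation by $C(\sqrt N+t)$ outside probability $e^{-t^2/2}$. Apply Fact B.1(1) at one point. □

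**Proposition B.3** (Effective noise)**.** *Let $m\ge s$, $x^\natural\ne0$, and $1\le k\le cs$. Fix 1-Lipschitz functions $\Psi_1,\Psi_2,\Psi_3$ on $\mathbb R^d$. With probability at least $1-e^{-cs}$, the following hold during the first $k$ iterations. If $x$ is $x_0$ or any candidate, then*

$$e^{-2\gamma}\|x^\natural-x\|\le\sqrt m\,\sigma(x)\le e^{3\gamma}\|x^\natural-x\|.\tag{3}$$

*In addition, the vectors $\xi_j:=(u_j-x^\natural)/\sigma_j$ satisfy*

$$\Psi_i(\xi_j)\le\mathbb E\Psi_i(g)+\gamma^2\sqrt s,\qquad i=1,2,3.\tag{4}$$

*Proof.* Let $N:=k+1$ and $t:=c_0\gamma^{5/2}\sqrt s$ for a small absolute constant $c_0$. Taking $c$ small ensures that $N\le t^2/16\le\min\{n,\ell,d\}$ and $n\ge(1-2\gamma)m$. For now, prescribe in advance which candidate is chosen in each iteration.

Apply Gram–Schmidt to the errors $x^\natural-x_j$, skipping dependent ones, to obtain $e_1,e_2,\dots$. At the end, extend this list measurably to $N$ orthonormal vectors, and let $E$ be their matrix. Let $W_1$ and $W_2$ be the Gram–Schmidt bases of $A_1E$ and $A_2E$, and write $w_i$ for the columns of $W_1$. The matrices used by the algorithm consist of leading columns of these two. Hence $e_i$ is determined by the products $A_1e_l$, $A_2e_l$, and $A_1^Tw_l$ with $l<i$.

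Reveal these products in order and use Fact B.1(4). The matrix $A_2E$ is standard Gaussian, so $A_2E=W_2R_2$ with $R_2$ as in Fact B.1(3). The component of $A_1e_i$ orthogonal to $w_1,\dots,w_{i-1}$ has length $\chi^{(i)}$ with law $\chi_{n-i+1}$. In particular, $A_1E$ and $A_2E$ have full column rank almost surely. Since $w_i\perp A_1e_l$ for $l<i$,

$$A_1^Tw_i=\chi^{(i)}e_i+\tilde g_i,$$

where $\tilde g_i$ is conditionally standard Gaussian on $\{e_1,\dots,e_i\}^\perp$.

Let $\Gamma$ be an independent upper triangular matrix with standard Gaussian entries on and above the diagonal. The vectors $\tilde g_i+\sum_{l\le i}\Gamma_{li}e_l$ are the columns of a standard Gaussian matrix $G$, and

$$A_1^TW_1=G+ER_1,\qquad R_1:=\operatorname{diag}(\chi^{(i)})-\Gamma.$$

By Fact B.1, outside probability $(4N+2)e^{-t^2/2}$, each $\chi$ variable is within $\sqrt N+1+t$ of $\sqrt n$ or $\sqrt\ell$, as appropriate, and both triangular Gaussian parts have norm at most $2\sqrt N+t$. On this event,

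$$\|R_1-\sqrt n\,I\|\le6t,\qquad\|R_2-\sqrt\ell\,I\|\le6t\le\gamma\sqrt\ell.\tag{5}$$

Write $x^\natural-x_j=Ea$. Then $\sigma_j=\|R_2a\|/\sqrt{n\ell}$, and (5) gives (3) for $x_0,\dots,x_k$. With $\theta:=R_2a/\|R_2a\|$, we have $z_j=\sigma_jW_1\theta$ and $a=\sigma_j\sqrt{n\ell}\,R_2^{-1}\theta$. Therefore

$$\xi_j=G\theta+E\left(R_1-\sqrt{n\ell}\,R_2^{-1}\right)\theta.$$

By (5), the last term has norm at most $6t+12t\sqrt{n/\ell}\le18t/\sqrt\gamma$. Proposition B.2 now gives (4) if $c_0$ is small.

Finally, take a union bound over the $2^k$ prescriptions. The failure probability is at most $2^k(4N+8)e^{-t^2/2}\le e^{-t^2/4}$. The actual run follows one prescription, and each rejected candidate is an iterate under another. □

### B.2 The information in matrix–vector products

We first reduce matrix–vector products to a noisy observation of the signal together with a few exact linear measurements.

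**Proposition B.4** (Simulation of products)**.** *Consider an algorithm that receives $b=Ax$ and uses at most $q\le d$ products. Let $V$ be the current span of the vectors it has multiplied by $A$. Let $Z_t:=tx+B_t$, where $B$ is a standard Brownian motion in $\mathbb R^d$.*

*There is a randomized simulator that sees only $\|x\|$, at most $2q$ adaptive linear measurements of $x$, and the process $Z$. It always knows $P_Vx$, and it stops if $x\in V$. It reads $Z$ forward in time, and only when answering a product with $A^T$. Under a suitable coupling, outside probability $0.01+1/d$, it reproduces the run of the algorithm and at every moment has read $Z$ only up to time*

$$\left(\sqrt m+C\sqrt{q\log d}\right)^2\big/\operatorname{dist}^2(x,V).\tag{6}$$

*Proof.* We may assume that the queries on each side are orthonormal. Let $W$ be the span of the vectors multiplied by $A^T$ so far, and put $h:=P_V^\perp x$. The simulator draws $b$ from $\mathrm N(0,\|x\|^2I)$. Since it knows $P_Vx$, it also knows $\|h\|$ and $Ah=b-AP_Vx$. We apply Fact B.1(4) to the subspaces $V+\operatorname{span}(x)$ and $W$.

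For a new query $v\perp V$, the simulator measures $\langle v,x\rangle$. Given $x$ and the past, $Av$ has the law of

$$P_WAv+\frac{\langle v,x\rangle}{\|h\|^2}P_W^\perp Ah+\Big(1-\frac{\langle v,x\rangle^2}{\|h\|^2}\Big)^{1/2}P_W^\perp g,$$

with $g$ standard Gaussian. The simulator can sample this vector.

For a new query $w\perp W$, put $a:=\langle w,Ah\rangle/\|h\|^2$. Then $A^Tw$ has the law of

$$P_VA^Tw+ah+P^\perp_{V+\operatorname{span}(x)}\,g,\tag{7}$$

whose first term is known. Set $\alpha:=|a|+2\sqrt{\log d}/\|h\|$. Reading $Z$ for a further time $\alpha^2$ yields $o:=\alpha h+P_V^\perp g'$, where $g'$ is a fresh standard Gaussian vector. The simulator draws $o':=P_V^\perp g''$ on its own and measures $\langle o,x\rangle$ and $\langle o',x\rangle$.

Outside probability $d^{-2}$, we have $\langle o,x\rangle\ge|a|\|h\|^2$. The simulator can then choose an angle $\phi$ with $\langle o\cos\phi+o'\sin\phi,x\rangle=a\|h\|^2$. This angle depends on $g'$ and $g''$ only through their components along $h$. Hence $o\cos\phi+o'\sin\phi$ has exactly the law of the last two terms of (7). In the exceptional case, the simulator fails, and we continue the coupled run by sampling (7) directly.

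It remains to prove (6). Let $e_0,e_1,\dots$ be the Gram–Schmidt basis of $x,v_1,v_2,\dots$, and let $h_t$ be the value of $h$ after the query $v_t$. The difference $h_t/\|h_t\|^2-h_{t-1}/\|h_{t-1}\|^2$ is orthogonal to $x,v_1,\dots,v_{t-1}$. Thus

$$h_t/\|h_t\|^2=\sum_{l\le t}\kappa_le_l,$$

with coefficients $\kappa_l$ that do not depend on $t$.

Let $f_l$ be the projection of $Ae_l$ orthogonal to all queries $w$ made before $v_l$, with $f_0:=Ae_0$. A query $w_i$ satisfies $\langle w_i,f_l\rangle=\langle w_i,Ae_l\rangle$ if $l=0$ or if it comes after $v_l$. Otherwise $\langle w_i,f_l\rangle=0$. So every query $w_i$ made before $v_{t+1}$ has coefficient $a_i=\langle w_i,\sum_{l\le t}\kappa_lf_l\rangle$. Bessel's inequality for these queries gives

$$\sum_ia_i^2\le\|M\|^2/\|h_t\|^2,\qquad M:=[f_0\ f_1\ \cdots].$$

Each $f_l$ is conditionally standard Gaussian on the complement of the earlier $w_i$. Adding independent Gaussian multiples of these $w_i$ turns $M$ into a submatrix of an $m\times(q+1)$ standard Gaussian matrix. The added coefficients form a Gaussian matrix of size at most $q\times(q+1)$ with an independent pattern of zeros. Fact B.1 gives $\|M\|\le\sqrt m+C\sqrt q$ with probability at least $0.99$. The time used is $\sum_i\alpha_i^2$, and $\|h_t\|$ is nonincreasing, so the triangle inequality gives (6). □

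An exact real measurement could in principle reveal a great deal. The next result limits this when the nonzero entries have a small Gaussian component.

**Proposition B.5** (Exact measurements can be guessed)**.** *Fix a deterministic procedure that reads $\|x\|^2$ and then takes $N\le s-3$ adaptive linear measurements of $x\in\mathbb R^d$. For $R\ge\varsigma>0$, there is a probability law $Q$ on its outputs with the following property. Let $|S|=s$, let $\bar x$ be supported on $S$, and let $x=\bar x+\varsigma g_S$, where $g_S$ is standard Gaussian on $\mathbb R^S$. Then, for every measurable set $\mathcal E$,*

$$\mathbb P\{\text{output}\in\mathcal E,\ \|x\|_{\ell_1}\le R\}\le\big((d+1)R/\varsigma\big)^{N+2}\,Q(\mathcal E).$$

*The law $Q$ does not depend on $S$ or $\bar x$.*

*Proof.* We encode the run by Gaussian elimination. From the $i$th query, subtract multiples of the earlier reduced queries so that the result $v_i$ vanishes at all earlier pivots.

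- If $v_i$ does not vanish on $S$, choose a pivot $\pi_i\in S$ at which $|v_i|$ is largest on $S$. Rescale $v_i$ so that this entry is $1$, and set $y_i:=\langle v_i,x\rangle$.
- Otherwise, set $\pi_i:=0$ and draw $y_i$ uniformly from $[-R,R]$.

The code $(\|x\|^2,\pi_1,y_1,\dots,\pi_N,y_N)$ determines all queries and answers, by a rule that does not involve $S$ or $\bar x$. When $\|x\|_{\ell_1}\le R$, the code lies in

$$[0,R^2]\times\big(\{0,\dots,d\}\times[-R,R]\big)^N.$$

Let $Q$ be the law of the output for a uniformly random code in this set. Invalid codes are decoded arbitrarily.

Now we bound the density of the true code. Each pivot is determined by $S$ and the past. Given the past, the law of $x$ is its Gaussian weight restricted to a sphere in an affine subspace, just as if the queries had been fixed. By the chain rule, the density at a given code is therefore the continuous density of $(\|x\|^2,(\langle v_i,x\rangle)_{\pi_i\ne0})$ for those fixed queries, times $(2R)^{-1}$ for each zero pivot.

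Suppose that there are $\nu$ nonzero pivots. On the pivot coordinates, their queries form a unit triangular matrix. By the Cauchy–Binet formula, their Gram determinant on $S$ is at least $1$. The $\nu$ answers thus have density at most $(\sqrt{2\pi}\,\varsigma)^{-\nu}$.

Given these answers, $\|x\|^2/\varsigma^2$ is a shifted noncentral $\chi^2$ variable with at least three degrees of freedom. It has an independent $\chi_2^2$ summand, so its density is at most $1/2$. The code therefore has density at most $\varsigma^{-2}(2\varsigma)^{-N}$. Multiplying by the volume $R^2(2R(d+1))^N$ of the code set gives the claim. □

## C Proofs of the main results

This appendix proves the two error bounds. Their hypotheses make both $k$ and $s$ large.

### C.1 Proof of Proposition 2.1

We bound the contraction in one iteration and then combine the iterations by Proposition A.2(a). Assume that $x^\natural\neq0$, and order the coordinates so that $|x_1^\natural|\ge|x_2^\natural|\ge\cdots$. With $\operatorname{sgn}0:=1$, define

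$$\begin{aligned}\Psi_1(\xi)&:=\Big[\sum_{i\le s}(\xi_i-\tau\operatorname{sgn}x_i^\natural)^2+\sum_{i>s}(|\xi_i|-\tau)_+^2\Big]^{1/2},\\ \Psi_2(\xi)&:=\max_{0\le r\le s}\left(\|(\xi_1,\dots,\xi_r)\|-\sqrt r\right),\\ \Psi_3(\xi)&:=\Big[\sum_{i\le s}(|\xi_i|-\gamma\lambda)_+^2+\sum_{i>s}(|\xi_i|-\lambda)_+^2\Big]^{1/2}.\end{aligned}$$

These functions are 1-Lipschitz. By (1), Fact B.1(1), and Proposition A.1, respectively,

$$\mathbb E\Psi_1^2=\delta,\qquad\mathbb E\Psi_2\le\sqrt{2\log(s+1)}\le\gamma^2\sqrt s,\qquad\mathbb E\Psi_3^2\le se^{-1/(2\gamma^2)}+\gamma^4s\le9\gamma^4s.$$

Work on the event of Proposition B.3 for $\lfloor cs\rfloor$ iterations, and fix $k$. The rest of the argument is deterministic. If some $\sigma_j$ with $j\le k$ vanishes, then $x_k=x^\natural$ by (3). Otherwise put $\rho_j:=\sigma_{j+1}^2/\sigma_j^2$.

**The soft candidate.** Soft thresholding at level $\tau$ is nonexpansive and maps $a+\tau\operatorname{sgn}a$ to $a$. So this candidate has error at most $\sigma_j\Psi_1(\xi_j)$. By (3), (4), and the selection rule,

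$$\rho_j\le e^{7\gamma}\delta/m\le1-\gamma.\tag{8}$$

**The hard candidate.** Let $\Theta:=(1+3\gamma)^2\lambda^2$. For $j<k$, define

$$s_j:=\#\{i:|x_i^\natural|\ge\sqrt\Theta\,\sigma_j\},\qquad T_j:=\sigma_j^{-2}\sum_{i>s_j}(x_i^\natural)^2.$$

Set $s_k:=s$. The $s_j$ are nondecreasing by (8).

Consider coordinate $i$ in units of $\sigma_j$, with signal $a$ and noise $\xi$. Its error is $|\xi|$ if $|a+\xi|>(1+\gamma)\lambda$, and it is $|a|$ otherwise. There are three cases.

- If $i>s$ and the error is nonzero, then $|\xi|-\lambda\ge\gamma|\xi|/2$.
- If $i\le s_j$ and the coordinate is discarded, then $|\xi|-\gamma\lambda\ge|a|-(1+2\gamma)\lambda\ge\gamma|a|/2$.
- If $s_j<i\le s$ and the error exceeds $|a|$, then the coordinate is kept and $|\xi|>\lambda/2$. Hence $|\xi|-\gamma\lambda\ge|\xi|/2$.

The squared error of this candidate, divided by $\sigma_j^2$, is therefore at most

$$\big(\sqrt{s_j}+\Psi_2(\xi_j)\big)^2+T_j+4\gamma^{-2}\Psi_3(\xi_j)^2\le s_j+T_j+69\gamma^2s.$$

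Here (4) gave $\Psi_2(\xi_j)\le2\gamma^2\sqrt s$ and $\Psi_3(\xi_j)\le4\gamma^2\sqrt s$. It follows that

$$\rho_j\le e^{6\gamma}D_j/m,\qquad D_j:=\gamma s+s_j+T_j.\tag{9}$$

**Accounting across iterations.** With $p_j$ as in Proposition A.2,

$$D_j\le\gamma s+p_j+L_j,\qquad L_j:=\sigma_j^{-2}\sum_{i>s_{j+1}}(x_i^\natural)^2\le T_j.$$

A coordinate with $s_l<i\le s_{l+1}$ contributes only to the $T_j$ with $j\le l$ and to the $L_j$ with $j<l$. Each contribution is at most $\Theta\rho_j\cdots\rho_{l-1}$. Summing geometric series with (8) gives

$$\sum_jT_j\le\Theta s/\gamma,\qquad\sum_{j:\,\rho_j\le\gamma^2}L_j\le\gamma\Theta s.\tag{10}$$

Call $j$ *exceptional* if both $\Theta>\gamma^2k$ and $\rho_j>\gamma^2$. When $\Theta>\gamma^2k$, the number $\Theta$ is large, so $\Theta s\le2\tau^2s\le2m$. For exceptional $j$, (9) then gives $\gamma^2<8/\Theta+4T_j/(\Theta s)$, whence $T_j\ge\gamma^2\Theta s/8$. By (10), there are at most $8/\gamma^3$ exceptional indices.

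Take the weights $y_j\le\min\{1,k/\Theta\}$ from Proposition A.2(a). The sum of $y_jL_j$ over nonexceptional $j$ is at most $\gamma ks$. This follows from the first bound in (10) when $\Theta\le\gamma^2k$, and from the second otherwise. Hence the numbers $y_jD_j/s$ sum to at most $(1+2\gamma)k$ over nonexceptional $j$.

For exceptional $j$, the bound $T_j\le\Theta s$ gives $y_jD_j/s\le k+2$. Applying $\log t\le t-1$ to the nonexceptional terms, we obtain

$$\sum_{j<k}\log\frac{y_jD_j}s\le2\gamma k+\frac8{\gamma^3}\big(1+\log(k+2)\big)\le3\gamma k.$$

Now multiply the inequalities (9), and use (3) at $x_0$ and $x_k$:

$$\frac{\|x^\natural-x_k\|^2}{\|x^\natural\|^2}\le e^{1+10\gamma}\left[e^{9\gamma}\,\frac sm\,\Phi(\Theta/k)\right]^k.$$

Since $\tau^2\le\delta/s$ and $k$ is large, $\Theta\le e^{7\gamma}\delta/s+\gamma k$. Proposition A.2(c) gives $\Phi(\Theta/k)\le e^{8\gamma}\Phi(\delta/(sk))$. The right-hand side is therefore at most $(e^{18\gamma}\mathcal R_k)^k$. □

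### C.2 Proof of Proposition 3.1

We construct a random signal $x$ for which the bound holds with probability at least $0.9$. Averaging then gives a fixed signal. Treat the output $\hat x$ as one more vector multiplied by $A$, so that $\|x-\hat x\|\ge\operatorname{dist}(x,V)$ at the end of the run. Put $K:=k+1$.

**The prior.** We choose a number $\Theta\ge\gamma^{-5}$ and integers $s_0\le\dots\le s_K=s$. Write $p_j:=s_j+\Theta(s_{j+1}-s_j)$ for $0\le j\le k$.

- *Case 1: $\delta/s\le\gamma k$.* Take $\Theta:=\gamma^{-5}$ and all $s_j:=s$. Then $p_j=s$.
- *Case 2: $\delta/s>\gamma k$.* Take $\Theta:=(1-3\gamma)^2\delta/s$, which is large. Take the sequence of Proposition A.2(b) with $K$ steps and round it down. Rounding lowers each $p_j$ by at most $\Theta\le2+2\log d$, which is a small multiple of $s$. The $p_j$ therefore have geometric mean at least $e^{-\gamma}s\,\Phi(\Theta/K)$.

In both cases $e^{-\gamma}s\le p_j\le\delta\le m$. Define decreasing noise levels by

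$$\sigma_{-1}=\sigma_0:=1,\qquad\sigma_{j+1}:=e^{-\gamma}(1-6\gamma)\,\sigma_j\sqrt{p_j/m}.$$

Choose $s$ disjoint blocks of $B:=\lfloor d/s\rfloor$ coordinates. Assign $s_0$ blocks to layer $-1$, and assign $s_{j+1}-s_j$ blocks to layer $j$ for $0\le j\le k$. Independently, each block in layer $j$ receives one nonzero entry. Its position is uniform, and its value is $\sqrt\Theta\,\sigma_j(1+\gamma^2g)$ with $g$ standard Gaussian.

Markov's inequality gives $\|x\|^2\le200\,\Theta s$ with probability at least $0.99$. On this event, $\|x\|_{\ell_1}\le R:=s\sqrt{200\,\Theta}$.

**Denoising at level $\sigma_j$.** Fix $0\le j\le k$, and let $Y:=x+\sigma_jg$ with $g$ a standard Gaussian vector. We claim that every randomized estimator $\tilde x(Y)$ satisfies

$$\mathbb P\left\{\|x-\tilde x\|\le(1-4\gamma)\sigma_j\sqrt{p_j}\right\}\le e^{-\gamma^2s/(2\Theta)}.\tag{11}$$

Work in units of $\sigma_j$, and let $\theta:=\gamma/\Theta$. Give the estimator the positions in the layers before $j$ and the values in layer $j$. The blocks $x_{(i)}$ remain independent given these data and $Y$, so

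$$\mathbb Ee^{-\theta\|x-\tilde x\|^2}\le\prod_{i=1}^s\mathbb E\sup_v\mathbb E\left[e^{-\theta\|x_{(i)}-v\|^2}\,\middle|\,\text{data of block }i\right].$$

In a layer before $j$, the value has prior variance at least $\gamma^4\Theta\ge1/\gamma$. Its posterior is Gaussian with variance at least $1/(1+\gamma)$. The corresponding factor is at most $(1+2\theta/(1+\gamma))^{-1/2}\le e^{-(1-2\gamma)\theta}$.

Layer $j$ is nonempty only in Case 2. There $2\log B\ge\delta/s-4$ by Proposition A.1, so $B$ is large. With probability at least $1-\gamma$, the value $a$ in a block of this layer satisfies

$$(1-\gamma)\sqrt\Theta\le a\le(1+\gamma)\sqrt\Theta\le(1-\gamma)\sqrt{2\log B}.$$

Let $\mathbf e_l$ denote a coordinate vector. If $\|a\mathbf e_l-v\|^2<(1-\gamma)a^2$, then $2av_l>\|v\|^2+\gamma a^2$, and so $v_l>\sqrt\gamma\|v\|$. Thus $v$ is this close to at most $1/\gamma$ of the possible spikes.

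Consider any list of at most $1/\gamma$ positions chosen from the data. The likelihood ratio of position $l$ against pure noise is $e^{aY_l-a^2/2}$. Put $z:=\frac\gamma2\sqrt{2\log B}$, and separate the event that the noise at the true position exceeds $z$. The list contains the true position with probability at most

$$e^{-z^2/2}+\frac{e^{a^2/2+az}}{\gamma B}\le B^{-\gamma^2/4}+\gamma^{-1}B^{(1-\gamma/2)^2-1}\le\gamma.$$

Every estimator of this block therefore has squared error at least $(1-\gamma)^3\Theta$ with probability at least $1-2\gamma$. The corresponding factor is at most

$$1-(1-2\gamma)\left(1-e^{-\gamma(1-\gamma)^3}\right)\le e^{-(1-6\gamma)\theta\Theta}.$$

Bounding the remaining factors by $1$ gives $\mathbb Ee^{-\theta\|x-\tilde x\|^2}\le e^{-(1-6\gamma)\theta p_j}$. Since $(1-4\gamma)^2\le1-7\gamma$ and $p_j\ge s/2$, Markov's inequality proves (11).

**Adding exact measurements.** Now let $\tilde x$ also use $\|x\|$ and $2q+2$ adaptive linear measurements. Put $\varsigma:=\gamma\sigma_k/4$. Given $Y$ and the support $S$, the nonzero entries of $x$ are independent Gaussians with variance at least $\sigma_k^2/2$. We may therefore write $x=\bar x+\varsigma g_S$, where $g_S$ is standard Gaussian on $\mathbb R^S$ given $(Y,S,\bar x)$. Outside conditional probability $e^{-s/2}$,

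$$\|x-\bar x\|\le2\varsigma\sqrt s\le\gamma\sigma_j\sqrt{p_j}.$$

Condition on $Y$, $S$, $\bar x$, and the estimator's own randomness. Apply Proposition B.5 to the ball of radius $(1-5\gamma)\sigma_j\sqrt{p_j}$ about $\bar x$. A draw from $Q$ is a randomized estimator based on $Y$ alone. By (11) and the last display, it lands in this ball with probability at most $2e^{-\gamma^2s/(2\Theta)}$. Consequently,

$$\begin{aligned}&\mathbb P\left\{\|x-\tilde x\|\le(1-6\gamma)\sigma_j\sqrt{p_j},\ \|x\|_{\ell_1}\le R\right\}\\&\qquad\le e^{-s/2}+2\big((d+1)R/\varsigma\big)^{2q+4}e^{-\gamma^2s/(2\Theta)}\le\frac{0.01}K.\end{aligned}\tag{12}$$

For the last inequality, note that $\sigma_k^2\ge(2d)^{-k}$. Hence $\log(R/\varsigma)=O(k\log d)$ and $\Theta=O(\log d)$, with constants depending only on $\eta$. The hypothesis $qk\log^2d\le cs$ then suffices.

**Induction over the rounds.** Let $V_j$ be the subspace $V$ at the end of round $j$, where round $0$ consists of the initial products with $A$. Run the simulator of Proposition B.4, using a Brownian motion independent of $x$. By hypothesis, the numerator in (6) is at most $e^{2\gamma}m$.

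Let $\tilde x_j$ be the vector $P_Vx$ held by the simulator at the end of round $j$, or when it stops. Set $\tilde x_j:=0$ if the simulator first fails or would need to read $Z$ beyond time $\sigma_j^{-2}$. Up to that time, $Z$ is a function of $Y:=\sigma_j^2Z_{\sigma_j^{-2}}$ and a Brownian bridge independent of $(x,Y)$. So (12) applies to each $\tilde x_j$.

With probability at least $0.97-1/d\ge0.9$, the simulation succeeds, $\|x\|^2\le200\,\Theta s$, and none of the $K$ events in (12) occurs. We show that then

$$\operatorname{dist}(x,V_j)>(1-6\gamma)\,\sigma_j\sqrt{p_j},\qquad0\le j\le k.\tag{13}$$

Round $0$ does not read $Z$, so $\tilde x_0=P_{V_0}x$ and (13) holds for $j=0$. Suppose that it holds for some $j<k$. During the products with $A^T$ in round $j+1$, we still have $V=V_j$. By (6), the total time read through that round is at most

$$\frac{e^{2\gamma}m}{(1-6\gamma)^2\sigma_j^2p_j}=\sigma_{j+1}^{-2}.$$

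Hence $\tilde x_{j+1}=P_{V_{j+1}}x$, and (13) holds for $j+1$.

Taking $j=k$ in (13) gives

$$\frac{\|x-\hat x\|^2}{\|x\|^2}\ge\frac{e^{-16\gamma K}}{200\,\Theta s\,m^k}\prod_{j=0}^kp_j.$$

In Case 1, the right-hand side equals $e^{-16\gamma K}(s/m)^k\gamma^5/200$, and $\Phi(\delta/(sk))\le e^{\gamma/2}$. In Case 2, the bound $\Phi(\Theta/K)\ge\Theta/K$ shows that it is at least

$$\frac{e^{-17\gamma K}}{200K}\left[\frac sm\,\Phi(\Theta/K)\right]^k,$$

and Proposition A.2(c) gives $\Phi(\Theta/K)\ge e^{-8\gamma}\Phi(\delta/(sk))$. Since $k$ is large, both cases give at least $(e^{-30\gamma}\mathcal R_k)^k$. □
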